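\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[thm]
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\begin{document}

\begin{frontmatter}
\title{The IMP game by bisection: A short proof that $\Pi^0_1$ is learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brand and Dowe showed that, in the Iterated Matching Pennies (IMP) game,
mixtures of recursively enumerable strategies can learn every co-R.E.\ language
from win/loss feedback alone. We give a short, self-contained proof, in which
the learner guesses the integer nearest to a certain real number and then
refines the guess by bisection. The argument also yields their extensions to
(1) strict supersets of $\Sigma^0_1\cup\Pi^0_1$, (2) probabilistic learners and
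(3) all levels of the arithmetical hierarchy.
\end{abstract}

\begin{keyword}
matching pennies \sep learnability \sep recursively enumerable \sep
halting probability \sep mixed strategy
\end{keyword}
\end{frontmatter}

\section{Introduction}

The subject of this paper is learning an undecidable language by example. A
Turing machine is asked about the words $w_1,w_2,\ldots$ in turn. It says ``yes''
by accepting, and ``no'' by rejecting or running forever. It is restarted for
each word, and is told only which of its earlier answers were wrong. Its aim is
to make the proportion of wrong answers tend to zero.

For R.E.\ targets this is easy: the learner tries one machine after another. For
co-R.E.\ targets, it must accept a word when some other computation \emph{fails}
to halt. The main theorem of Brand and Dowe \cite[Theorem~4]{BD} is that a mixed
strategy can nevertheless succeed with probability arbitrarily close to $1$. We
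prove it in the following form, whose terms are defined in
Section~\ref{S:matching}.

\begin{thm}\label{T:main}
$\Pi^0_1$ is learnable. Specifically, for every $k\ge1$ there is a list of $3^k$
R.E.\ strategies such that, against any nonadaptive co-R.E.\ strategy, all but at
most $2^k$ of them lose at most $\sqrt N+O(1)$ of the first $N$ rounds.
\end{thm}

The $O(1)$ term may depend on both strategies, but not on $N$.

Consider first the proof in \cite{BD}, the only earlier one known to us. It
groups the rounds into growing blocks, and spends the last rounds of each block
on a binary search for the number of non-members in the next. (For this counting
device, see also \cite{Barzdins,BGGO}.) Each hypothesis about the target has its
own chain of blocks, which expands when the hypothesis becomes active. The
positions in a block therefore depend on which other hypotheses have been
refuted, and when. The learner must reconstruct this whole allocation in every
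round.

Our proof has no blocks and no allocation to reconstruct. We replace the
sequence of counts by one real number, the total \emph{weight} of the
non-members. The round in which the learner asks for the next binary digit of
this number is given enough weight that the previous digits determine the
opponent's move in it. This lets the learner read the answer, so a single
bisection can continue forever, on a fixed set of rounds, whatever happens
elsewhere in the game.

We retain three ideas from \cite{BD}: reading the outcome of a possibly
non-halting computation from a round in which the opponent's bit is known,
reserving sparse rounds for each hypothesis, and starting each candidate with
$k$ independent guesses. Recovering an R.E.\ set from an approximation to its
weight (Lemma~\ref{L:weight}) is Chaitin's argument for the halting probability
\cite{Chaitin}; compare \cite[Theorem~1.3]{BFL} for general summable weights.
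Changing hypothesis after each error is Gold's identification by enumeration
\cite{Gold}. Our contribution is the choice of weights that makes the bisection
sustain itself. The proof assumes no result from these papers.

Section~\ref{S:matching} describes the game. Section~\ref{S:learn} contains the
entire proof of Theorem~\ref{T:main}, and Section~\ref{S:beyond} derives its
extensions. Section~\ref{S:other} recalls the two other results announced in the
abstract of \cite{BD}.

\section{Matching Pennies}\label{S:matching}

The contest between a predictor and an agent who tries to evade prediction goes
back to Scriven \cite{Scriven}, and was taken up by Lewis and Richardson
\cite{LR}. We use the formalisation of \cite{BD}, where its later history can be
found.

\begin{defi}[IMP game]
Player~``$=$'' (the learner) and Player~``$\ne$'' pick binary languages
$L_=\in\Sigma_=$ and $L_{\ne}\in\Sigma_{\ne}$, respectively. In round
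$n=1,2,\ldots$, each player outputs $1$ if the history
$\delta_1\ldots\delta_{n-1}$ belongs to that player's language, and $0$
otherwise. The bit $\delta_n$ is the xor of the two outputs. The learner
\textbf{loses} the round if $\delta_n=1$, and \textbf{wins} it otherwise. The
payoff to Player~``$\ne$'' is
\[
S(L_=,L_{\ne})=\frac12\left(\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\delta_n
+\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\delta_n\right).
\]
Mixed strategies are distributions $D_=$ over $\Sigma_=$ and $D_{\ne}$ over
$\Sigma_{\ne}$. With $S(D_=,D_{\ne})$ denoting the expected payoff under
independent draws,
\[
\text{minmax}(\Sigma_=,\Sigma_{\ne})=\inf_{D_=}\sup_{D_{\ne}}S(D_=,D_{\ne}).
\]
\end{defi}

\begin{defi}
Fix a computable enumeration $w_1,w_2,\ldots$ of all words. The
\textbf{nonadaptive strategy} of a language $L$ is
$\textit{NA}(L)=\{u: w_{|u|+1}\in L\}$. A collection $\Sigma$ is
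\textbf{learnable by} $\Sigma_=$ if
\[
\text{minmax}\bigl(\Sigma_=,\{\textit{NA}(L):L\in\Sigma\}\bigr)=0,
\]
and \textbf{learnable} if this holds for $\Sigma_==\Sigma^0_1$.
\end{defi}

Whatever the learner does, $\textit{NA}(L)$ outputs the fixed sequence
$x_1,x_2,\ldots$ in which $x_n=1$ exactly when $w_n\in L$. If $L\in\Pi^0_1$, then
$\{n:x_n=0\}$ is R.E.\ Nothing else about the sequence is needed for
Theorem~\ref{T:main}, so the indexing of the words is immaterial.

\section{Conventional learnability}\label{S:learn}

Fix $k\ge1$. We construct one strategy for each vector of guesses
$g=(g_0,\ldots,g_{k-1})\in\{0,1,2\}^k$.

Let $W_0,W_1,\ldots$ be a standard enumeration of the R.E.\ sets of positive
integers, and let $\nu(m)$ be the exponent of $2$ in $m$. To each integer
$h\ge0$, called a \textbf{hypothesis}, attach the set $A=W_{\lfloor h/k\rfloor}$
and the rounds
\[
r_i=4^h(2i+1)^2\qquad(i=0,1,2,\ldots).
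\]
Each square $n$ thus belongs to exactly one hypothesis, namely $\nu(\sqrt n)$.
Attach to $h$ also the weights
\begin{equation}\label{Eq:weights}
\mu(n)=\begin{cases}
2^{-i}&\text{if }n=r_i,\\
1/(4n^2)&\text{if }n\notin\{r_0,r_1,\ldots\},
\end{cases}
\qquad\text{and the number}\qquad
\alpha=\sum_{n\in A}\mu(n).
\end{equation}
We suppress the dependence of these objects on $h$. None of them depends on $g$.

Call $h$ \textbf{correct} if
\[
A=\{n:x_n=0\}\qquad\text{and}\qquad
g_{h\bmod k}-\tfrac12<\alpha\le g_{h\bmod k}+\tfrac12 .
\]
Since $0\le\alpha\le2+\pi^2/24<5/2$, exactly one of the three possible values of
$g_{h\bmod k}$ meets the second condition.

For rational $a$, the statement ``$\alpha>a$'' is semidecidable: enumerate $A$
until the finite set $F$ of elements seen so far has total weight greater than
$a$. Let $P(a,n)$ be the procedure that does this and then, if the search has
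ended, returns $0$ if $n\in F$ and $1$ if $n\notin F$.

\begin{lemma}\label{L:weight}
If $h$ is correct and $a<\alpha\le a+\mu(n)$, then $P(a,n)$ halts and returns
$x_n$.
\end{lemma}

\begin{proof}
The search ends because $\alpha>a$. If $n$ were in $A\setminus F$, we would have
$\alpha>a+\mu(n)$. Hence $n\in F$ if and only if $n\in A$.
\end{proof}

The strategy for $g$ is the language accepted by Algorithm~\ref{A:learn}. It
bisects in square rounds and predicts in all others. Some calls to $P$ may never
return. This only makes the output of the current round $0$, and the accepted
language is R.E.\ regardless.

\begin{algorithm}[ht]
\caption{Learning by bisection}\label{A:learn}
\begin{algorithmic}[1]
\Require The history $\delta_1\ldots\delta_{n-1}$.
\State $d\gets$ the number of non-square $m<n$ with $\delta_m=1$.
\State Select $h\gets\nu(\sqrt n)$ if $n$ is a square, and $h\gets\nu(d+1)$
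otherwise.
\State $a\gets g_{h\bmod k}-1/2$; \ $i\gets0$.
\Comment Below, $r_i$, $\alpha$ and $P$ are those of $h$.
\While{$r_i<n$}
\State $a\gets a+2^{-i-1}\bigl(\delta_{r_i}\oplus P(a,r_i)\bigr)$; \ $i\gets i+1$.
\EndWhile
\State If $n$ is a square, accept if and only if $\alpha>a+2^{-i-1}$.
\State If $n$ is not a square, accept if and only if $P(a,n)=1$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{L:bisect}
If $h$ is correct, Algorithm~\ref{A:learn} wins every sufficiently late
non-square round in which it selects $h$.
\end{lemma}

\begin{proof}
Consider the true bisection of $\alpha$. Put $a_0=g_{h\bmod k}-1/2$ and
$a_{i+1}=a_i+2^{-i-1}b_i$, where $b_i=1$ if $\alpha>a_i+2^{-i-1}$ and $b_i=0$
otherwise. Then, for all $i$,
\begin{equation}\label{Eq:interval}
a_i<\alpha\le a_i+2^{-i}.
\end{equation}
As $\mu(r_i)=2^{-i}$, Lemma~\ref{L:weight} gives $P(a_i,r_i)=x_{r_i}$.

We claim that in any round that selects $h$ and is preceded by exactly $i$ of the
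rounds $r_0,r_1,\ldots$, the loop ends with $a=a_i$. Assume this for all $j<i$.
For each such $j$, the learner's output in round $r_j$ was then $b_j$, so
\[
\delta_{r_j}\oplus P(a_j,r_j)=(b_j\oplus x_{r_j})\oplus x_{r_j}=b_j .
\]
The variable $a$ therefore runs through $a_0,\ldots,a_i$, and the claim follows
by induction.

If such a round $n$ is not a square, the learner outputs $P(a_i,n)$. Here
$n\le r_i$, and $r_i$ is a polynomial in $i$. Once $n$ is large, so is $i$, and
\[
\mu(n)=\frac1{4n^2}\ge\frac1{4r_i^2}\ge2^{-i}.
\]
By \eqref{Eq:interval} and Lemma~\ref{L:weight}, the output is then $x_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Suppose that some $h$ is correct. Choose $D$ with $\nu(D+1)=h$, so large that
Lemma~\ref{L:bisect} applies to all rounds after round $D$. A non-square round
with $d=D$ comes after round $D$ and selects $h$, so it is won. Thus $d$ never
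exceeds $D$. Including the squares, at most $\sqrt N+D$ of the first $N$ rounds
are lost, and $S=0$.

Now take $e$ with $W_e=\{n:x_n=0\}$. For each $0\le j<k$, hypothesis $ek+j$ is
correct for one of the three values of $g_j$. Hence at most $2^k$ vectors $g$
leave no hypothesis correct. Choosing $g$ uniformly gives an expected payoff of
at most $(2/3)^k$ against each nonadaptive co-R.E.\ strategy, and therefore
against every mixture of these. As $k$ is arbitrary, the minmax value is $0$.
\end{proof}

\section{Learnability beyond $\Pi^0_1$}\label{S:beyond}

The extensions given in \cite{BD} follow from the same algorithm. For $c\ge1$,
let $\Sigma^{(c)}_i$ consist of the languages decided by a Turing machine that
makes at most $c$ calls per input to a $\Sigma^0_i$ oracle. This class contains
$\Sigma^0_i\cup\Pi^0_i$. The containment is strict: for
$K\in\Sigma^0_i\setminus\Pi^0_i$, one call decides
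$\{0u:u\in K\}\cup\{1u:u\notin K\}$, which is in neither $\Sigma^0_i$ nor
$\Pi^0_i$.

\begin{cor}\label{C:queries}
For every $c\ge1$, $\Sigma^{(c)}_1$ is learnable.
\end{cor}

\begin{proof}
Enumerate the pairs $(M,B)$ of an oracle machine and an R.E.\ set, and let
hypothesis $h$ name pair number $\lfloor h/k\rfloor$. Its set $A$ now consists of
the pairs $(n,\sigma)$, with $\sigma$ a binary word of length less than $c$, such
that $M$ on input $w_n$, after receiving the oracle answers $\sigma$, next asks
about a member of $B$. This set is R.E., uniformly in $h$. Give $(n,\sigma)$ the
weight $\mu(n)$. The total weight $\alpha$ of $A$ is less than
$\frac52(2^c-1)$, so guesses from $\{0,\ldots,2^{c+2}-1\}$ suffice.

Call $h$ correct if $M$ with oracle $B$ decides the target using at most $c$
calls per input, and the guess satisfies the same inequality as before. Let
$P(a,n)$ find $F$ as before and then return the output of $M$ on $w_n$, where the
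call following the answers $\sigma$ is answered ``yes'' exactly when
$(n,\sigma)\in F$.

Under the assumptions of Lemma~\ref{L:weight}, no pair $(n,\sigma)$ lies in
$A\setminus F$, since it would force $\alpha>a+\mu(n)$. Every call is therefore
answered truthfully, and $P(a,n)=x_n$. The rest of Section~\ref{S:learn} uses $P$
only through that lemma, and now bounds the expected payoff by
$(1-2^{-c-2})^k$.
\end{proof}

\begin{cor}\label{C:prob}
For every $c\ge1$, a single probabilistic Turing machine, restarted in each
round, attains $S=0$ with probability $1$ against $\textit{NA}(L)$ for every
$L\in\Sigma^{(c)}_1$.
\end{cor}

\begin{proof}
As in \cite{BD}, we store coin tosses in the history. Modify the last
construction so that $h$ names pair number $\nu(h+1)$. Set aside the first $c+2$
squares belonging to $h$, and let $r_0,r_1,\ldots$ be its remaining squares. In
each round set aside, output a fresh fair bit. Since the target sequence is
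fixed, the resulting bits $\delta_n$ are independent and fair. Read them as the
binary digits of the guess for $h$. If a non-square round selects $h$ before its
guess is complete, reject.

For each $h$ this last rule affects finitely many rounds, and $r_i$ is still a
polynomial in $i$, so Lemma~\ref{L:bisect} holds. Infinitely many hypotheses name
a pair that decides $L$ within $c$ calls, and each is independently correct with
probability $2^{-c-2}$. Almost surely one of them is correct, and then $S=0$ as
in the proof of Theorem~\ref{T:main}.
\end{proof}

\begin{cor}
For all $i,c\ge1$, the class $\Sigma^{(c)}_i$, and in particular
$\Sigma^0_i\cup\Pi^0_i$, is learnable by $\Sigma^0_i$.
\end{cor}

\begin{proof}
By Post's theorem \cite{Rogers}, the $\Sigma^0_i$ sets are exactly those that are
R.E.\ relative to $\emptyset^{(i-1)}$. Give this oracle to the learner and to all
enumerations in the proof of Corollary~\ref{C:queries}.
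\end{proof}

Some randomisation is unavoidable, as Brand and Dowe observe. Given an R.E.\
strategy $L_=$, put $x_n=1$ exactly when $1^{n-1}\notin L_=$. This sequence is
co-R.E., and by induction $L_=$ loses every round against it.

\section{Adversarial learning and approximability}\label{S:other}

The other two results announced in the abstract of \cite{BD} already have short
proofs. We recall those proofs for completeness and claim nothing new. Let
$L_0,L_1,\ldots$ be a standard enumeration of the R.E.\ languages.

First, one R.E.\ strategy defeats every R.E.\ opponent, adaptive or not. It
accepts a history containing $d$ ones exactly when $L_d$ does. Against $L_e$ it
loses at most $e$ rounds.

Second, some co-R.E.\ language differs from every R.E.\ language on a set of upper
density $1$. For $t\ge2$ and $(t-1)!<n\le t!$, include $w_n$ exactly when
$w_n\notin L_{\nu(t)}$. For each of the infinitely many $t\ge2$ with $\nu(t)=e$,
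this language disagrees with $L_e$ on at least a fraction $1-1/t$ of the first
$t!$ words. Both arguments relativise.

\section{Conclusions and further research}

The learnability of $\Pi^0_1$ rests on three properties of the weights in
\eqref{Eq:weights}.
\begin{description}
\item[Their sum is bounded independently of $h$,] so one guess out of three
starts the bisection.
\item[Round $r_i$ has weight $2^{-i}$,] so the first $i$ answers let the learner
read the next.
\item[The other weights decay polynomially,] so the bisection eventually
determines the opponent's bit in every round before it is played.
\end{description}

Replacing squares by $p$'th powers lowers the number of losses to $N^{1/p}+O(1)$,
with the same proof. We have not determined the best possible rate. Also, the
bound in Corollary~\ref{C:queries} weakens as $c$ grows, and we do not know
whether the union $\bigcup_c\Sigma^{(c)}_1$ is learnable.

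\end{document}
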